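# Boundary repulsion in expectation-propagation for Bayesian empirical likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayesian empirical likelihood posterior vanishes outside a data-dependent set. Expectation-propagation for this posterior (EPEL) takes the empirical likelihood weights as its sites, so each of its $D$ sites carries a copy of the whole support constraint. This paper determines the effect of that repetition: the boundary repels the approximation to a distance of $\sqrt{2\log D}$ standard deviations. We obtain a sharp condition for EPEL to agree with an asymptotically normal posterior, and identify its limit when the condition fails. For a proportion with $k$ events in $n$ trials, the variance is asymptotically multiplied by $\min\{1,k/(2\log n)\}$, although the Laplace approximation is asymptotically exact. The same transition occurs in linear regression with a rare dummy variable. For the mean of a fixed subgroup, adding unrelated observations drives every fixed point, after rescaling, to a posterior-weighted John ellipsoid of the support. We also give a modified update that provably removes the threshold.

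## 1 Introduction

Suppose that observations $y_1,\dots,y_n$ are linked to a parameter $\theta\in\mathbb R^p$ only through a moment condition $\mathbb E\,h(y,\theta)=0$. Bayesian empirical likelihood (Owen, 1988; Lazar, 2003) combines a prior with a product of weights $w_i(\theta)$, obtained by reweighting the sample to satisfy this condition. For some $\theta$ no such reweighting exists. The posterior therefore has a restricted, often non-convex, support.

Computational methods deal with the support in different ways. Chaudhuri et al. (2017) use the gradient near the boundary to keep Hamiltonian Monte Carlo inside it. Yu and Bondell (2024) remove the boundary with the adjusted empirical likelihood of Chen et al. (2008), and then apply variational Bayes. Ng, Yu and Bondell (2025) propose expectation-propagation (Minka, 2001) with the weights as sites. A main attraction of their algorithm, EPEL, is that its Gaussian approximation may extend beyond the support without any adjustment. They establish asymptotic equivalence with the posterior in a regime where the support eventually covers the parameter space.

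That regime removes the boundary from view. The accuracy results of Dehaene and Barthelmé (2015, 2018) for expectation-propagation also assume smooth sites. In EPEL, however, all the weights are set to zero on the same set. Repeating an indicator leaves the posterior unchanged, but it need not leave the approximation unchanged. We therefore ask: *how far away must the boundary be for EPEL to be correct, and what does EPEL compute when it is closer?*

The closest earlier work is Cunningham, Hennig and Lacoste-Julien (2011). They showed through examples that redundant constraints can make expectation-propagation inaccurate for Gaussian probabilities, and discussed power expectation-propagation (Minka, 2004) as a correction. The observation that redundancy is harmful is theirs. We know of no earlier threshold or limit theorem for a support shared by many different sites.

### 1.1 Contribution

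With $D$ sites, the critical distance is
$$R=\sqrt{2\log D}.$$
We first prove a finite-sample, dimension-free bound that keeps every fixed point about $R$ of its own standard deviations from the boundary, when the sites are close to log-concave (Theorem 1). For asymptotically normal posteriors, we then find the sharp condition for EPEL to be asymptotically exact, without convexity or log-concavity (Theorem 2). Below the threshold, the limit solves an inscribed-ellipsoid problem (Theorem 3). For a fixed posterior, it solves a weighted version of the maximal-ellipsoid problem of John (1948) (Theorem 4). Finally, one additional moment computation per cycle restores asymptotic exactness (Theorem 5).

Section 2 gives the background, and Section 3 describes the shared support and the modified algorithm. Section 4 states the results, Section 5 applies them, and Section 6 concludes. Complete proofs are in the Supplementary Material.

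## 2 Background

### 2.1 Bayesian empirical likelihood

Write $h_i=h(y_i,\theta)$. The support $S$ is the set of $\theta$ for which zero is interior to the convex hull of $h_1,\dots,h_n$. On $S$, the probability vector that maximises $\prod_iw_i$ subject to $\sum_iw_ih_i=0$ is
$$w_i(\theta)=\frac1{n(1+\lambda^\top h_i)},\qquad \sum_i\frac{h_i}{1+\lambda^\top h_i}=0. \tag{1}$$
As in Ng et al. (2025), every $w_i$ is zero outside $S$. The posterior is $p_{\rm EL}\propto\pi_0\prod_iw_i$. We take the prior $\pi_0$ to be Gaussian or flat, so that it needs no site approximation.

### 2.2 Expectation-propagation

Let the sites $f_1,\dots,f_D$ be bounded measurable functions, positive on a non-empty open set $S$ and zero elsewhere. The basic form of EPEL has $D=n$ and $f_i=nw_i$. Pooling weights into products gives a smaller $D$.

Each $f_i$ is approximated by $e^{\tau_i}$, where $\tau_i$ belongs to the space $\mathcal P$ of polynomials of degree at most two. Its non-constant coefficients form the natural parameter $\eta_i$. The global approximation, the cavities and the tilted distributions are
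$$q\propto\pi_0e^{\sum_i\tau_i},\qquad q_{-i}\propto qe^{-\tau_i},\qquad q_{\backslash i}\propto q_{-i}f_i .$$
Let $\eta$ be the natural parameter of $q$, and $\widetilde\eta_i$ that of the Gaussian with the mean and covariance of $q_{\backslash i}$. With damping factor $\alpha$, EPEL adds $\alpha(\widetilde\eta_i-\eta)$ to $\eta_i$.

We call $q=\mathcal N(\mu,\Sigma)$ a *fixed point* if all cavities are proper and every tilted distribution has mean $\mu$ and covariance $\Sigma$. All moments are computed exactly in this paper.

## 3 Expectation-Propagation with a Shared Support

### 3.1 Unrelated observations as sites

The repetition is easiest to see for a *separate subgroup*. Let $\theta=(\beta,\phi)$, with independent priors on the two blocks. Let the constraint function be $(g(y_i,\beta),0)$ for $i\le k$ and $(0,\widetilde g(y_i,\phi))$ for $i>k$. Then (1) splits into two systems and the support is a product. The posterior of $\beta$ is
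$$\pi(\beta)\propto\pi_0(\beta)\prod_{j\le k}v_j(\beta),$$
where $v_j/k$ are the empirical likelihood weights of the subgroup alone.

All sites factorise over the two blocks. Block-diagonal site approximations, such as the Laplace initialisation, therefore stay block-diagonal. The $\beta$-block of EPEL is expectation-propagation with the sites
$$v_1,\dots,v_k,\ \underbrace{1_S,\dots,1_S}_{D-k\text{ copies}}, \tag{2}$$
where $S$ now denotes the support of $\beta$. Each unrelated observation contributes another indicator.

### 3.2 Counting the support once

The difference $\widetilde\eta_i-\eta$ contains the effect of truncating to $S$, and EPEL adds this effect $D$ times. It can be removed by comparing each tilted distribution with the truncated global approximation.

> **Algorithm 1 (support-corrected EPEL).** Repeat until convergence:
> 1. Compute $\widetilde\eta_i$ for each site, as in EPEL.
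> 2. Compute the natural parameter $\widetilde\eta_S$ of the Gaussian with the mean and covariance of $q(\cdot\mid S)$.
> 3. Replace every $\eta_i$ by $\eta_i+\alpha(\widetilde\eta_i-\widetilde\eta_S)$, and update $q$.

The fixed points of Algorithm 1 are those of expectation-propagation in the exponential family with base measure $1_S\,d\theta$. This is an instance of the general formulation in Seeger (2005). The update above avoids inverting the moment map of the truncated family.

## 4 Asymptotic behaviour of EPEL near the boundary

### 4.1 Notations and assumptions

We write $\mathbb B$ for the open unit ball, $\gamma=\mathcal N(0,I_p)$, and $G$ for a standard normal variable. Theorem 1 holds for all $p$ and $D$. Elsewhere $p$ is fixed, and we consider a deterministic sequence of problems with $D\to\infty$.

Expectation-propagation commutes with affine changes of variable. For Theorems 2, 3 and 5, we assume that such a change $\theta\mapsto z$ achieves the following.

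**(I)** The distance $r$ from the origin to $S^c$ tends to infinity.

**(II)** There are $\ell_i\in\mathcal P$ and $\epsilon\to0$ such that $\pi_0e^{\sum_i\ell_i}\propto\gamma$, $\ \max_i\|\nabla^2\ell_i\|\le\epsilon$, and
$$\sum_{i=1}^D\big|f_i(z)e^{-\ell_i(z)}-1\big|\le\epsilon\,e^{\epsilon|z|^2}\qquad\text{for all }z\in S.$$

**(III)** $d_{\rm TV}(p_{\rm EL},\gamma)\to0$.

In applications, $\ell_i$ is the second-order Taylor polynomial of $\log f_i$ at the maximum empirical likelihood estimate. Then $\gamma$ is the corresponding Laplace approximation, and $r$ is the distance to the boundary in posterior standard deviations. Assumption (II) allows the weights to be very irregular away from the centre. The three assumptions are verified for the models of Section 5.

A sequence of Gaussians $q$ is *tight* if $\mathbb E_q|z|^2$ is bounded. It is *exact* if $d_{\rm TV}(q,p_{\rm EL})\to0$.

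### 4.2 A finite-sample barrier

**Theorem 1.** *Suppose that $\widetilde f_i\le f_i\le e^{\Delta_i}\widetilde f_i$ for log-concave functions $\widetilde f_i$, and put $\Delta=\sum_i\Delta_i$. Every fixed point satisfies $\mu+t\Sigma^{1/2}\mathbb B\subset S$ for each $t>0$ such that*
$$\mathbb E(G-t)_+^2\ge\frac{18(1+6\Delta)}{D}.$$
*In particular, if $1+\Delta=D^{o(1)}$, one can take $t=(1-o(1))R$, uniformly in the dimension.*

**Sketch of the Proof.** The site precisions sum to at most the global precision, and none can be very negative. In a given direction, some site must therefore leave the variance of its cavity almost unchanged. A nearby truncation makes this impossible. See Supplementary Material, Section B.

*Remarks.* For categorical data the weights are affine on $S$, so $\Delta=0$. For a general mean, $h=y-\theta$, we show that one can take $\Delta_i=\log(n/n_i)$, where $n_i$ is the multiplicity of $y_i$. This gives $\Delta\le k(1+\log n)$ for a sample with only $k$ non-zero values, the setting of Chen et al. (2003). For the mean of a separate subgroup it gives $\Delta\le k\log k$, whatever the data.

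### 4.3 The sharp threshold

**Theorem 2.** *Assume (I) to (III).*

*(a) Every tight sequence of fixed points has $D\,q(S^c)\to0$. If an exact sequence of fixed points exists, then*
$$\gamma(S^c)\le D^{-1+o(1)}. \tag{3}$$

*(b) Suppose that $\liminf r/R>0$. There is a tight sequence of fixed points that minimises*
$$\mathcal G(q)=\mathrm{KL}(q\,\|\,\gamma)+D\,q(S^c) \tag{4}$$
*over all Gaussians, up to $o(1)$. This sequence is exact if and only if (3) holds.*

**Sketch of the Proof.** For a given $q$, moment matching determines each site approximation. To first order it equals $\ell_i$ minus the Hermite projection of $1_{S^c}$. Summing over sites turns the energy function of expectation-propagation into (4). See Supplementary Material, Sections A and C.

*Remarks.* For convex $S$, we have $\Pr(G\ge r)\le\gamma(S^c)\le\gamma(|z|\ge r)$. An exact sequence of fixed points then exists if and only if
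$$\liminf\frac{r}{\sqrt{2\log D}}\ge1 .$$
In the fixed-distribution regime of Ng et al. (2025), $r$ is at least of order $\sqrt n$, so (3) holds. By (4), EPEL behaves like variational Bayes with a finite price for leaving the support. The number of sites sets this price, and so acts as an adjustment parameter.

### 4.4 The limit below the threshold

Let $S_\infty$ be an open convex set containing the origin. We write $S/R\to S_\infty$ if every compact subset of $S_\infty$ is eventually contained in $S/R$, and every compact set disjoint from $\overline{S_\infty}$ is eventually disjoint from $S/R$. The sets $S$ themselves need not be convex.

**Theorem 3.** *Assume (I), (II) and $S/R\to S_\infty$. Tight sequences of fixed points exist. Each converges in total variation to $\mathcal N(0,\Sigma_\star)$, where $\Sigma_\star$ is the unique solution of*
$$\text{minimise }\ \operatorname{tr}\Sigma-\log\det\Sigma\quad\text{subject to}\quad\Sigma^{1/2}\mathbb B\subset S_\infty. \tag{5}$$
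*Moreover, $\Sigma_\star\preceq I$, with equality if and only if $\mathbb B\subset S_\infty$.*

**Sketch of the Proof.** After rescaling, the mass of $q$ outside $S$ converges to a measure on the points where the limiting ellipsoid touches the boundary. The fixed-point equations make this measure a Lagrange multiplier for (5). See Supplementary Material, Section C.

*Remarks.* The centre is asymptotically correct, and the error in the covariance is always towards overconfidence.

### 4.5 A weighted John ellipsoid

We now fix the subgroup in (2) and add unrelated observations. The posterior $\pi$ stays the same, and no normal approximation is assumed. Consider the problem
$$\text{maximise }\ \pi(\mu)\det A\quad\text{over }\mu\text{ and }A\succ0,\quad\text{subject to }\ \mu+A\mathbb B\subset S. \tag{6}$$
For constant $\pi$ and convex $S$, its solution is the John ellipsoid.

**Theorem 4.** *Consider the sites (2), with $y_1,\dots,y_k$ fixed and $D\to\infty$.*

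*(a) Suppose that $g$ is continuous in $\beta$, that $S$ is bounded, and that $S^c$ is the closure of its interior. For large $D$ there are fixed points $\mathcal N(\mu_D,\Sigma_D)$ such that $(\mu_D,R\Sigma_D^{1/2})$ converges to the set of solutions of (6).*

*(b) For the mean, $g(y,\beta)=y-\beta$, problem (6) has a unique solution $(\mu_\star,A_\star)$. Every sequence of fixed points satisfies*
$$\mu_D\to\mu_\star,\qquad(2\log D)\,\Sigma_D\to A_\star^2 .$$

**Sketch of the Proof.** For (a), the penalty $Dq(S^c)$ in the energy becomes the constraint in (6). For (b), Theorem 1 makes the log-weights nearly linear on the scale of any fixed point. The fixed-point equations then converge to John's conditions, with an added force from $\nabla\log\pi$. See Supplementary Material, Section D.

*Remarks.* Take a flat prior and a binary subgroup with $s$ successes, where $1\le s\le(k-1)/2$. The posterior is $\mathrm{Beta}(s+1,k-s+1)$ for every $n$. The EPEL mean tends to $\mu_\star=(s+1)/(k+1)$, and its variance vanishes like $\mu_\star^2/(2\log n)$.

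### 4.6 Exactness of the corrected algorithm

In the next statement, polynomials are compared by the Euclidean norm of their non-constant coefficients.

**Theorem 5.** *Assume (I) to (III). There are $c,C>0$, depending only on $p$, for which the following holds eventually. For every $\alpha\in(0,1]$ and every initialisation with $\sum_i|\tau_i^0-\ell_i|\le c$, Algorithm 1 is well defined and converges at rate $(1-\alpha/2)^t$. Its limit satisfies $d_{\rm TV}(q,\gamma)\le C\epsilon$, and is therefore exact.*

**Sketch of the Proof.** The truncation effects in $\widetilde\eta_i$ and $\widetilde\eta_S$ cancel, apart from a small multiple of $\tau_i-\ell_i$. The update is then a contraction in the sum of the site norms. See Supplementary Material, Section E.

*Remarks.* No relation between $r$ and $D$ is required.

## 5 Examples

Both examples use one site per observation. Their proofs are in Supplementary Material, Section F.

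### 5.1 A rare event

Let $y_i\in\{0,1\}$, with $k\le n/2$ ones. Take $h=y-\theta$ and a flat prior.

**Corollary 1.** *Suppose that $k/(2\log n)\to\kappa\in(0,\infty]$. Then (I) to (III) hold, with $\gamma$ the Laplace approximation. Fixed points exist for large $n$. In the standardised coordinate, every sequence of them converges to $\mathcal N(0,\min\{1,\kappa\})$.*

For instance, when $k\sim\log n$, the central 95% EPEL interval has limiting posterior probability about 83%.

The effect is also large at ordinary sample sizes. With one event in 1000 trials, the posterior mean is 1.42 posterior standard deviations from zero. We show that every EPEL fixed point has its mean more than 3.8 of its own standard deviations from zero.

### 5.2 Linear regression with a rare dummy variable

This example needs neither tied observations nor a factorising posterior. Let
$$y_i=x_i^\top\phi^\star+\beta^\star1\{i\le k\}+\zeta_i .$$
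The covariates $x_i$ are i.i.d. and bounded, with $\mathbb E\,x_ix_i^\top\succ0$. The errors $\zeta_i$ are i.i.d., bounded and independent of the covariates. They have mean zero and variance $\sigma^2>0$, and their support has endpoints $-a_-$ and $a_+$.

Put $\widetilde x_i=(x_i,1\{i\le k\})$ and $\theta=(\phi,\beta)$. We use $h_i=\widetilde x_i(y_i-\widetilde x_i^\top\theta)$ and a fixed Gaussian prior.

**Corollary 2.** *If $k\to\infty$ and $k=o(n)$, then (I) to (III) hold almost surely. Suppose also that*
$$\frac{k\min(a_-,a_+)^2}{2\sigma^2\log n}\to\kappa\in(0,\infty].$$
*Then, almost surely, tight sequences of fixed points exist, and each converges to*
$$\mathcal N\big(0,\operatorname{diag}(1,\dots,1,\min\{1,\kappa\})\big).$$
*The last coordinate corresponds to $\beta$.*

## 6 Discussion

A Gaussian approximation to an empirical likelihood posterior can be accurate as soon as the boundary is a diverging number of standard deviations away. EPEL needs that number to be at least about $\sqrt{2\log D}$. Rare events and small subgroups can fall between these requirements, and EPEL is then overconfident where the Laplace approximation is correct.

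Condition (3) suggests comparing the Laplace mass outside the support with $1/D$ before running the algorithm. It also gives a statistical reason to pool sites. Ng et al. (2025) use four or six sites in their experiments, so those experiments lie outside our large-$D$ limits.

Our results have three limitations. First, the limit theorems fix the dimension and give no rates. Second, Theorem 3 does not exclude non-tight sequences of fixed points, although such sequences cannot be exact. Third, we describe the fixed points of uncorrected EPEL, but prove convergence of the iteration only for Algorithm 1, and without Monte Carlo error.

## References

Borell, C. (1974). Convex measures on locally convex spaces. *Ark. Mat.* 12, 239–252.

Chaudhuri, S., Mondal, D. and Yin, T. (2017). Hamiltonian Monte Carlo sampling in Bayesian empirical likelihood computation. *J. R. Stat. Soc. B* 79, 293–320.

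Chen, J., Chen, S.-Y. and Rao, J. N. K. (2003). Empirical likelihood confidence intervals for the mean of a population containing many zero values. *Canad. J. Statist.* 31, 53–68.

Chen, J., Variyath, A. M. and Abraham, B. (2008). Adjusted empirical likelihood and its properties. *J. Comput. Graph. Statist.* 17, 426–443.

Cunningham, J. P., Hennig, P. and Lacoste-Julien, S. (2011). Gaussian probabilities and expectation propagation. arXiv:1111.6832.

Dehaene, G. and Barthelmé, S. (2015). Bounding errors of expectation-propagation. *NeurIPS* 28.

Dehaene, G. and Barthelmé, S. (2018). Expectation propagation in the large data limit. *J. R. Stat. Soc. B* 80, 199–217.

Hargé, G. (2004). A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. *Probab. Theory Related Fields* 130, 415–440.

John, F. (1948). Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, 187–204.

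Lazar, N. A. (2003). Bayesian empirical likelihood. *Biometrika* 90, 319–326.

Minka, T. (2001). Expectation propagation for approximate Bayesian inference. *UAI* 17, 362–369.

Minka, T. (2004). Power EP. Technical report MSR-TR-2004-149.

Ng, K., Yu, W. and Bondell, H. D. (2025). Expectation-propagation for Bayesian empirical likelihood inference. arXiv:2510.21174.

Owen, A. B. (1988). Empirical likelihood ratio confidence intervals for a single functional. *Biometrika* 75, 237–249.

Sampford, M. R. (1953). Some inequalities on Mill's ratio and related functions. *Ann. Math. Statist.* 24, 130–132.

Seeger, M. (2005). Expectation propagation for exponential families. Technical report.

Sonnevend, G. (1986). An "analytical centre" for polyhedrons and new classes of global algorithms for linear (smooth, convex) programming. In *System Modelling and Optimization*, 866–875.

Yu, W. and Bondell, H. D. (2024). Variational Bayes for fast and accurate empirical likelihood inference. *J. Amer. Statist. Assoc.* 119, 1089–1101.

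# Supplementary Material

The positive constants $c$ and $C$ may change from line to line, and never depend on $D$ or $n$. We repeatedly use two consequences of $D=e^{R^2/2}$. For fixed $t>1$, and for a fixed open set $U$ that meets $\mathbb B$,
$$D\int_{|x|\ge tR}(1+|x|^2)\,d\gamma\to0,\qquad D\,\gamma(RU)\to\infty. \tag{7}$$

## A Expansion of the fixed-point equations

The first lemma is a form of the known energy characterisation of fixed points (Minka, 2001).

**Lemma 1.** *For each Gaussian $q$, at most one $\tau_i(q)\in\mathcal P$ makes $qe^{-\tau_i}f_i$ a probability density with the mean and covariance of $q$. The set $\mathcal O$ of Gaussians for which all $\tau_i(q)$ exist and give proper cavities is open. On $\mathcal O$, the function*
$$\mathcal F(q)=\mathbb E_q\Big[\log q-\log\pi_0-\sum_i\tau_i(q)\Big]$$
*is smooth, and its stationary points are exactly the fixed points.*

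*Proof.* Two solutions give densities with equal moments up to order two and with log-ratio in $\mathcal P$. Their symmetrised KL divergence is zero, so the solutions coincide.

For $P\in\mathcal P$ with negative definite Hessian, the moments of $f_ie^P$ up to order two are smooth in $P$. Their derivative is a positive definite Gram matrix. The inverse function theorem gives openness and smoothness.

Along a path of Gaussians with score $s=\partial\log q$, differentiate $\int qe^{-\tau_i}f_i=1$. Moment matching gives $\mathbb E_q\,\partial\tau_i=\mathbb E_qs=0$. Hence
$$\partial\mathcal F=\mathbb E_q\Big[s\Big(\log q-\log\pi_0-\sum_i\tau_i\Big)\Big].$$
The score ranges over all elements of $\mathcal P$ with mean zero. Thus $q$ is stationary exactly when the inner bracket is constant. ∎

Given $q=\mathcal N(\mu,\Sigma)$, we use the coordinate $x$ in which the parameter is $\mu+\Sigma^{1/2}x$. Define
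$$T=\{x:\mu+\Sigma^{1/2}x\notin S\},\qquad L=\gamma(T),\qquad\varrho=\inf_{x\in T}|x|,\qquad\|g\|_*=\int|g|\,e^{|x|^2/8}\,d\gamma .$$
The Hermite projection onto $\mathcal P$ is
$$\Pi g(x)=\int g\,d\gamma+x^\top\!\int x'g(x')\,d\gamma(x')+\tfrac12\Big\langle xx^\top-I,\int(x'x'^\top-I)\,g(x')\,d\gamma(x')\Big\rangle .$$
For any fixed norm on $\mathcal P$, we have $|\Pi g|\le C\|g\|_*$.

**Lemma 2.** *There is $c>0$ with the following property. Let $\ell_i\in\mathcal P$ satisfy $\|\nabla_x^2\ell_i\|\le1/2$. Put $e_i=1_S(f_ie^{-\ell_i}-1)$ and $\delta=\sum_i\|e_i\|_*$. If $\delta\le c$ and $\varrho\ge1/c$, then $q\in\mathcal O$ and*
$$\mathcal F(q)=\mathbb E_q\Big[\log q-\log\pi_0-\sum_i\ell_i\Big]+DL+O(\delta+DL^{4/3}). \tag{8}$$
*Suppose also that $q$ is a fixed point, and that $\log\pi_0+\sum_i\ell_i=\mathrm{const}-b^\top x-\frac12x^\top Hx$ with $H\succeq0$. Then $DL=O(\varrho^{-2})$ and*
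$$D\int_Txx^\top d\gamma=I-H+O(\delta+\varrho^{-2}),\qquad D\int_Tx\,d\gamma=-b+O(\delta+\varrho^{-2}). \tag{9}$$
*All constants depend only on $p$.*

*Proof.* Fix $i$ and put $g=e_i-1_T$, so that $f_ie^{-\ell_i}=1+g$. Hölder's inequality gives
$$\|1_T\|_*\le L^{2/3}\Big(\int e^{3|x|^2/8}d\gamma\Big)^{1/3}.$$
Thus $\omega=\|g\|_*\le\|e_i\|_*+CL^{2/3}$ is small.

The polynomial $\tau_i=\ell_i+d$ matches the moments exactly when $\Pi[(1+g)e^{-d}]=1$, that is, when
$$d=\Pi g+\Pi[e^{-d}-1+d]+\Pi[g(e^{-d}-1)].$$
For small $|d|$, we have $|d(x)|\le C|d|(1+|x|^2)\le(1+|x|^2)/16$. The three terms on the right then have norms at most $C\omega$, $C|d|^2$ and $C\omega|d|$. Brouwer's theorem on the ball of radius $2C\omega$ gives a solution, and $d=\Pi g+O(\omega^2)$. The cavity precision $I+\nabla_x^2(\ell_i+d)$ is positive definite, so $q\in\mathcal O$.

Summing over the sites gives
$$\sum_i\tau_i(q)=\sum_i\ell_i-D\,\Pi1_T+O(\delta+DL^{4/3}).$$
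Taking expectations proves (8).

At a fixed point, $\log\pi_0+\sum_i\tau_i=\mathrm{const}-|x|^2/2$. Comparing coefficients gives
$$D\int_T(xx^\top-I)\,d\gamma=I-H+O(\delta+DL^{4/3}),\qquad D\int_Tx\,d\gamma=-b+O(\delta+DL^{4/3}).$$
The trace of the first equation yields $(\varrho^2-p-C)DL\le p+C$. Hence $DL=O(\varrho^{-2})$, and (9) follows. ∎

**Lemma 3.** *Suppose that $\varrho\ge(1-o(1))R$ and $D\int_T|x|^2d\gamma=O(1)$. Along a subsequence, there is a finite measure $\nu$ on the unit sphere such that*
$$D\int_Txx^\top d\gamma\to\int uu^\top d\nu,\qquad RD\int_Tx\,d\gamma\to\int u\,d\nu .$$
*Every point of $\operatorname{supp}\nu$ is a limit of points of $T/R$.*

*Proof.* Let $\nu_D$ be the image of $DR^2\gamma|_T$ under $x\mapsto x/R$. It is carried by $\{|u|\ge1-o(1)\}$ and has bounded second moment, so its mass is bounded. By (7), $\int_{|u|\ge t}|u|^2d\nu_D\to0$ for every $t>1$. Any weak limit point has the stated properties. ∎

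## B The finite-sample barrier

We use the following theorem of Hargé (2004). If a random vector $X$ has a log-concave density relative to $\gamma$, then $\mathbb E\varphi(X-\mathbb EX)\le\int\varphi\,d\gamma$ for every convex $\varphi$.

*Proof of Theorem 1.* Use the coordinate $x$, so that $q=\gamma$. Let $B_i\succ0$ be the cavity precisions. The site precisions are $I-B_i$, so $\sum_i(I-B_i)\preceq I$.

Write $\mathbb E_i$ for expectation under $q_{\backslash i}$, which has mean zero and covariance $I$. Write $\widetilde{\mathbb E}_i$ for expectation under the density proportional to $q_{-i}\widetilde f_i$, and let $m_i=\widetilde{\mathbb E}_ix$. The ratio of these two densities lies in $[e^{-\Delta_i},e^{\Delta_i}]$.

**Step 1: no site precision is very negative.** For a unit vector $u$, put $Y_i=u^\top B_i^{1/2}(x-m_i)$. Hargé's theorem gives
$$\widetilde{\mathbb E}_i\varphi(Y_i)\le\mathbb E\varphi(G)\qquad\text{for convex }\varphi. \tag{10}$$
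Therefore $u^\top B_iu\le\mathbb E_iY_i^2\le e^{\Delta_i}$. The entropy inequality also gives
$$\tfrac14\mathbb E_iY_i^2\le\Delta_i+\log\widetilde{\mathbb E}_ie^{Y_i^2/4}\le\Delta_i+\tfrac12\log2 .$$
Using the first bound for $\Delta_i\le1$ and the second otherwise, we obtain $B_i\preceq(1+5\Delta_i)I$.

**Step 2: choose a site.** Put $\omega=(1+6\Delta)/D$. We may assume $\omega\le1$, since otherwise no $t$ satisfies the hypothesis. Fix a unit vector $u$ with $t_u=\sup_{x\in S}u^\top x<\infty$. The numbers $s_i=1+5\Delta_i-u^\top B_iu$ are non-negative, and $\sum_i(s_i+\Delta_i)\le1+6\Delta$. Choose $i$ with $s_i+\Delta_i\le\omega$.

The covariance of $x$ under $\widetilde{\mathbb E}_i$ lies between $e^{-\Delta_i}I$ and $e^{\Delta_i}I$, and $|u^\top m_i|\le e^{\Delta_i}-1$. In particular,
$$\widetilde{\mathbb E}_iY_i^2\ge e^{-\Delta_i}(1+5\Delta_i-s_i)\ge1-\omega .$$
Each eigenvalue $a$ of $B_i$ satisfies $(\sqrt a-1)^2\le|a-1|\le(1+5\Delta_i-a)+5\Delta_i$. Hence $|(B_i^{1/2}-I)u|^2\le5\omega$, and
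$$\widetilde{\mathbb E}_i(Y_i-t_u)_+^2\le\widetilde{\mathbb E}_i(Y_i-u^\top x)^2\le5e\,\omega+(e-1)^2\omega\le17\omega .$$

**Step 3: compare tails.** Apply (10) to the convex function $\varphi(y)=y^2-(y-t_u)_+^2$. This gives $\mathbb E(G-t_u)_+^2\le18\omega$, so $t_u\ge t$. The set $S$ is open, and it is convex because it is where $\widetilde f_i$ is positive. Since $u$ was arbitrary, $t\mathbb B\subset S$. The last assertion follows from $\log\mathbb E(G-t)_+^2\sim-t^2/2$. ∎

**The value of $\Delta_i$ for a mean.** We use the standard identity for an analytic centre (Sonnevend, 1986). By (1), every probability vector $w'$ with $\sum_jw'_jy_j=\theta$ satisfies $\sum_jw'_j/w_j(\theta)=n$. Let $M_i(\theta)$ be the largest total mass that such a vector can give to the $n_i$ observations equal to $y_i$. This function is concave on $S$. Tied observations have equal weights, so
$$M_i/n\le w_i\le M_i/n_i .$$
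Thus $\Delta_i=\log(n/n_i)$ is admissible.

## C The threshold and the limiting covariance

Fix $M$ and consider Gaussians with $\mathbb E_q|z|^2\le M$. Then $|z|\le\sqrt M(1+|x|)$. By (I) and (II), we have $\varrho\to\infty$, $L\to0$ and $\delta=O(\epsilon)$, uniformly over these Gaussians. Lemma 2 applies with $H=\Sigma$ and $b=\Sigma^{1/2}\mu$. Up to an additive constant independent of $q$, and uniformly,
$$\mathcal F(q)=\mathrm{KL}(q\,\|\,\gamma)+(1+o(1))\,Dq(S^c)+o(1). \tag{11}$$

*Proof of Theorem 2.* (a) Lemma 2 gives $Dq(S^c)=O(\varrho^{-2})\to0$ for tight sequences of fixed points. An exact sequence has $\mu\to0$ and $\Sigma\to I$. It is therefore tight, and $\int(\gamma/q)^s\,dq\to1$ for each fixed $s>1$. By Hölder's inequality, eventually
$$\gamma(S^c)\le2\,q(S^c)^{1-1/s}\le2D^{-1+1/s}.$$
Letting $s$ grow proves (3).

(b) Suppose that $r\ge aR$ with $a>0$. By (7), $q_0=\mathcal N(0,a^2I/4)$ has $Dq_0(S^c)\to0$. The set
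$$\{q:\mathrm{KL}(q\,\|\,\gamma)\le\mathrm{KL}(q_0\,\|\,\gamma)+1\}$$
is compact in the space of non-degenerate Gaussians. By (11), a minimiser of $\mathcal F$ on this set is eventually interior, so it is a fixed point by Lemma 1. Again by (11), it minimises $\mathcal G$ on the set up to $o(1)$. Outside the set, $\mathcal G$ eventually exceeds $\mathcal G(q_0)$.

Now assume (3), and put $q_t=\mathcal N(0,I/(1+t))$ for fixed $t>0$. On $S^c$,
$$q_t/\gamma=(1+t)^{p/2}e^{-t|z|^2/2}\le(1+t)^{p/2}D^{-ta^2}.$$
Thus $Dq_t(S^c)\to0$. Letting $t\downarrow0$ shows that $\inf\mathcal G\to0$. The sequence just constructed is exact by Pinsker's inequality and (III). The converse is part (a). ∎

*Proof of Theorem 3.* Existence follows from the construction in Theorem 2(b), which did not use (III). Take any tight sequence of fixed points. Pass to a subsequence with $\mu\to\mu_\infty$ and $\Sigma^{1/2}\to A\succeq0$. Define the open convex set $\mathcal C=\{u:Au\in S_\infty\}$.

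First, $\mathbb B\subset\mathcal C$. Otherwise, a slight dilation gives $u\in\mathbb B$ with $Au\notin\overline{S_\infty}$. A fixed neighbourhood of $u$ then lies in $T/R$ eventually. By (7), $DL\to\infty$, contrary to Lemma 2.

Every compact subset of $\mathcal C$ is eventually disjoint from $T/R$, so $\varrho\ge(1-o(1))R$. Lemma 3 and (9) give a measure $\nu$ on the unit sphere, supported outside $\mathcal C$, and the identities
$$\int uu^\top d\nu=I-A^2,\qquad A\mu_\infty=0. \tag{12}$$
A convex set that contains $\mathbb B$ and omits a unit vector $u$ lies in the half-space $\{y:u^\top y\le1\}$. Consequently,
$$u^\top y\le1\qquad\text{for all }u\in\operatorname{supp}\nu,\ y\in\mathcal C. \tag{13}$$

If $Av=0$, then $\mathbb Rv\subset\mathcal C$, so $v$ is orthogonal to $\operatorname{supp}\nu$. By (12), $|v|^2=0$. Hence $A$ is invertible, $\mu_\infty=0$, and $A^2\preceq I$.

Let $\Sigma'$ be feasible for (5), and put $V=A^{-1}\Sigma'A^{-1}$. Then $V^{1/2}\mathbb B\subset\mathcal C$, so (13) gives $u^\top Vu\le1$ on $\operatorname{supp}\nu$. Integrating and using (12),
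$$\operatorname{tr}V-\operatorname{tr}\Sigma'\le p-\operatorname{tr}A^2 .$$
If $J$ denotes the objective in (5), it follows that
$$J(\Sigma')-J(A^2)\ge\operatorname{tr}V-p-\log\det V.$$
The right side is positive unless $V=I$. Thus $A^2$ is the unique solution of (5), and all subsequences have the same limit. Finally, $I$ is the unique unconstrained minimiser of $J$, and it is feasible exactly when $\mathbb B\subset S_\infty$. ∎

## D The weighted John ellipsoid

Write $A=R\Sigma^{1/2}$ and $\psi=-\log\pi$. For the indicator sites we take $\ell_i=0$, so that $e_i=0$.

*Proof of Theorem 4(a).* By (1) and the implicit function theorem, the $v_j$ are continuous on $S$. They also satisfy $0<v_j\le k$ there.

Both $\pi$ and the feasible matrices in (6) are bounded. Near-optimal matrices therefore have eigenvalues bounded away from zero, and their centres stay in a compact subset of $S$. The constraint is closed, since it says that $|A^{-1}(\beta-\mu)|\ge1$ for all $\beta\notin S$. Hence the solution set is non-empty and compact. For small $a>0$, it lies in the interior of the compact set
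$$\mathcal K=\{(\mu,A):aI\preceq A\preceq a^{-1}I,\ \ \mu+\tfrac12A\mathbb B\subset S\}.$$

On $\mathcal K$, take the constants $\ell_j=\log v_j(\mu)$ for $j\le k$. Then $\varrho\ge R/2$, and $\delta\to0$ uniformly by boundedness and local uniform continuity. Up to a constant, (8) becomes
$$\mathcal F=\psi(\mu)-\log\det A+(1+o(1))DL+o(1).$$

Let $(\mu_D,A_D)$ minimise $\mathcal F$ on $\mathcal K$. If $(\mu_\star,A_\star)$ solves (6) and $t<1$, then $DL\to0$ at $(\mu_\star,tA_\star)$ by (7). Comparison with these points, as $t\uparrow1$, shows that $DL$ is bounded at the minimisers and that
$$\limsup\{\psi(\mu_D)-\log\det A_D\}\le\psi(\mu_\star)-\log\det A_\star .$$
If a limit point were infeasible, its open ellipsoid would meet $S^c$, and hence the interior of $S^c$. Then $DL\to\infty$ by (7), a contradiction. Every limit point therefore solves (6). The minimisers are eventually interior to $\mathcal K$, so they are fixed points. ∎

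*Proof of Theorem 4(b).* Here $S$ is the interior of the convex hull of $y_1,\dots,y_k$, so part (a) applies. The function $\psi$ is strictly convex on $S$. Indeed, the weights minimise the strictly convex function $-\sum_j\log v_j$ under constraints that are jointly linear in $(v,\beta)$.

Take any sequence of fixed points. Theorem 1, with $\Delta\le k\log k$, gives
$$\mu_D+(1-o(1))A_D\mathbb B\subset S. \tag{14}$$

**Step 1: expand the weights uniformly in the centre.** Fix $\mu\in S$, with weights $v_j^0$ and multiplier $\lambda^0$. Let $X$ have rows $v_j^0\,(1,(y_j-\mu)^\top)$, and let $P$ be the orthogonal projection onto its column space. For a displacement $\xi$, let $t=t(\xi)$ be the minimum-norm solution of $X^\top t=(0,k\xi)$. It is linear in $\xi$.

If $|t|\le1/8$, the map
$$s\mapsto t-P\big[s^2/(1-s)\big],$$
with operations taken coordinatewise, preserves $\{s\in\operatorname{range}P:|s|\le2|t|\}$. It has a fixed point, which satisfies $s=t+O(|t|^2)$. The positive numbers $v_j^0/(1-s_j)$ satisfy the constraints at $\mu+\xi$, and their reciprocals are affine in $y_j$. They are therefore the optimal weights. Hence
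$$\log v_j(\mu+\xi)=\log v_j^0+t_j(\xi)+O(|t(\xi)|^2), \tag{15}$$
with an absolute constant. In particular, $\psi$ is differentiable.

Whenever $\mu+\xi\in S$, equation (1) gives
$$\sum_jv_j(\mu+\xi)/v_j^0=k(1+\xi^\top\lambda^0). \tag{16}$$
If both $\mu\pm\xi\in S$, it follows that $|\xi^\top\lambda^0|<1$. The vector with entries $v_j(\mu+\xi)/v_j^0-1$ solves $X^\top t=(0,k\xi)$ and has norm at most $3k$. Thus $|t(\xi)|\le3k$.

Now take $\mu=\mu_D$ and $\xi=\Sigma_D^{1/2}x$. By (14) and linearity, $|t|\le6k|x|/R$ and $|\xi^\top\lambda^0|\le2|x|/R$ for all $x$. Choose $\ell_j=\log v_j^0+t_j$. Then (15) gives $|e_j|\le C|x|^2/R^2$ for $|x|\le R/(48k)$, and (16) gives $|e_j|\le Ce^{C|x|/R}$ everywhere. Hence $\delta=O(R^{-2})$.

**Step 2: obtain the contact conditions.** In Lemma 2, $b=\Sigma_D^{1/2}\nabla\psi(\mu_D)$. The matrix $H$ comes from the prior alone, and is $O(R^{-2})$ by (14). Along a subsequence, Lemma 3 and (9) give
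$$\int uu^\top d\nu=I,\qquad A_D\nabla\psi(\mu_D)\to-\int u\,d\nu. \tag{17}$$
In particular, $\nu$ has mass $p$.

**Step 3: compare with an optimal ellipsoid.** Let $(\mu_\star,A_\star)$ solve (6), and define
$$c_D=A_D^{-1}(\mu_\star-\mu_D),\qquad V_D=(A_D^{-1}A_\star^2A_D^{-1})^{1/2},\qquad N_D=1+\|V_D\|.$$
The ellipsoid $c_D+V_D\mathbb B$ lies in the convex set $\mathcal C_D=A_D^{-1}(S-\mu_D)$. Since $S$ is bounded, $|c_D|\le C\|V_D\|$. Pass to a subsequence on which $(c_D,V_D,1)/N_D$ converges.

For $u\in\operatorname{supp}\nu$, choose $u_D\notin\mathcal C_D$ with $u_D\to u$. Choose unit vectors $a_D$ such that $a_D^\top y\le a_D^\top u_D$ on $\mathcal C_D$. By (14), $a_D^\top u_D\to1$, so $a_D\to u$. Moreover,
$$a_D^\top c_D+a_D^\top V_Da_D\le1+o(1).$$
Divide by $N_D$, take the limit and integrate against $\nu$. By (17), this gives
$$\operatorname{tr}V_D-\nabla\psi(\mu_D)^\top(\mu_\star-\mu_D)\le p+o(N_D).$$
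Optimality and (14) give $\psi(\mu_\star)-\psi(\mu_D)\le\log\det V_D+o(1)$. Adding the two inequalities,
$$\big[\psi(\mu_\star)-\psi(\mu_D)-\nabla\psi(\mu_D)^\top(\mu_\star-\mu_D)\big]+\big[\operatorname{tr}V_D-p-\log\det V_D\big]\le o(N_D).$$

Both brackets are non-negative, and the second grows linearly in $\|V_D\|$. Thus $N_D$ is bounded and both brackets tend to zero. The second gives $A_D\to A_\star$, so $\mu_D$ stays in a compact subset of $S$ by (14). The first then gives $\mu_D\to\mu_\star$, by strict convexity.

This argument applies to every subsequence and to every solution of (6). Since fixed points exist by part (a), it also proves uniqueness. ∎

## E Convergence of the corrected algorithm

*Proof of Theorem 5.* Work in the coordinate $z$, and identify polynomials with their non-constant coefficients. For a function $w\ge0$ and $|d|\le c$, define $\mathcal M[w](d)$ by requiring that the normalised versions of $\gamma e^{\mathcal M[w](d)}$ and $w\gamma e^d$ have equal means and covariances. Then $\mathcal M[1](d)=d$.

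This map is a smooth function of the moments of $w\gamma e^d$ up to order two. For small $c$, these moments and their first two derivatives in $d$ are linear in $w$ and bounded by $C\|w\|_*$. Therefore, for $w,w'$ sufficiently close to $1$ in $\|\cdot\|_*$,
$$\|\mathcal M[w]-\mathcal M[w']\|_{C^2}\le C\|w-w'\|_* .$$
Put $U=\mathcal M[1_S]-\mathcal M[1]$ and $W_i=\mathcal M[1_S+e_i]-\mathcal M[1_S]$. By (I) and (II),
$$\|U\|_{C^2}\le C\gamma(S^c)^{2/3}=o(1),\qquad\sum_i\|W_i\|_{C^2}\le C\epsilon .$$

Write $d_i=\tau_i-\ell_i$ and $d=\sum_id_i$. Then $q\propto\gamma e^d$ and $q_{\backslash i}\propto(1_S+e_i)\gamma e^{d-d_i}$. On the ball $\sum_i|d_i|\le c$, the global approximation and all cavities are proper. Algorithm 1 maps $d_i$ to $(1-\alpha)d_i+\alpha Z_i$, where
$$Z_i=U(d-d_i)-U(d)+W_i(d-d_i).$$
Hence $\sum_i|Z_i|\le o(1)\sum_i|d_i|+C\epsilon$. The derivative of $Z_i$ in a direction $(s_j)_j$, with $s=\sum_js_j$, is
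$$\{U'(d-d_i)-U'(d)\}s-U'(d-d_i)s_i+W_i'(d-d_i)(s-s_i).$$
The sum of the norms of these derivatives is at most $o(1)\sum_j|s_j|$.

Eventually, $Z$ maps the ball into itself with Lipschitz constant at most $1/2$. The damped update is then a contraction with constant $1-\alpha/2$. Its fixed point has $\sum_i|d_i|\le C\epsilon$, so $d_{\rm TV}(q,\gamma)\le C\epsilon$. Exactness follows from (III). ∎

## F Proofs for the examples

### F.1 A rare event

*Proof of Corollary 1.* Put $\hat\theta=k/n$ and
$$z=\frac{\sqrt n(\theta-\hat\theta)}{\{\hat\theta(1-\hat\theta)\}^{1/2}},\qquad a_i=\frac{y_i-\hat\theta}{\{n\hat\theta(1-\hat\theta)\}^{1/2}} .$$
On $S$, the sites are $f_i=1+a_iz$. We have $\sum_ia_i=0$, $\sum_ia_i^2=1$ and $|a_i|\le k^{-1/2}$.

Take $\ell_i=a_iz-a_i^2z^2/2$. The inequality $|(1+t)e^{-t+t^2/2}-1|\le C|t|^3e^{t^2}$ bounds the sum in (II) by $Ck^{-1/2}|z|^3e^{z^2/k}$. Thus (II) holds with $\epsilon=Ck^{-1/5}$. Assumption (III) is the normal limit of the beta density.

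The endpoints of $S$ are $-\{k/(1-\hat\theta)\}^{1/2}$ and $\{n(1-\hat\theta)/\hat\theta\}^{1/2}$. Hence (I) holds and $S/R\to(-\sqrt\kappa,\infty)$. Problem (5) has the solution $\min\{1,\kappa\}$. By Theorem 3, it remains to show that all sequences of fixed points are tight.

Since $0\in S$, we have $\int_S(zq_{\backslash i})'\,dz\ge0$. Equivalently,
$$1+\mathbb E_i\big[z(\log q_{-i})'\big]+\mathbb E_i\frac{a_iz}{1+a_iz}\ge0 .$$
The middle integrand is quadratic, so its expectation may be taken under $q$. Also $\sum_i(\log q_{-i})'=(n-1)(\log q)'$ and $\mathbb E_q[z(\log q)']=-1$. Summing over $i$ and using $\sum_ia_i\mu=0$ gives
$$\sum_ia_i^2\,\mathbb E_i\frac{z^2}{1+a_iz}\le1 .$$
Every log-concave law on the line satisfies $\mathbb Ez^2\le C(\mathbb E|z|)^2$ (Borell, 1974). By the Cauchy–Schwarz inequality,
$$\mathbb E_i\frac{z^2}{1+a_iz}\ge\frac{(\mathbb E_i|z|)^2}{1+a_i\mu}\ge\frac{c\,\mathbb E_qz^2}{1+|\mu|}.$$
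Thus $\mathbb E_qz^2\le C(1+|\mu|)$, which proves tightness. ∎

**The bound for 1000 trials.** Standardise a fixed point to $\mathcal N(0,1)$, and reflect so that $\theta=0$ becomes the right endpoint $t>0$ of $S$. By Section B with $\Delta=0$, some cavity has precision $B\in[1-1/n,1]$. Let $g$ be the density of $\mathcal N(a,1/B)$ truncated to $(-\infty,t)$, where $a>0$ is chosen to make its mean zero.

The ratio $q_{\backslash i}/g$ is log-concave, so it is at least one on an interval and less than one elsewhere. If this interval is unbounded, equality of the means forces $q_{\backslash i}=g$. Otherwise, integrate $q_{\backslash i}-g$ against the monic quadratic vanishing at its endpoints. In both cases, $g$ has variance at least one.

Let $v(s)=\operatorname{Var}(G\mid G<s)$, which is increasing (Sampford, 1953). We have shown that $v(\sqrt B(t-a))\ge B$, and so $v(t)\ge1-1/n$. Since $v(3.8)=0.99889\ldots$, it follows that $t>3.8$ when $n=1000$.

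### F.2 Linear regression

*Proof of Corollary 2.* All limits below hold almost surely. Write $r_i=y_i-\widetilde x_i^\top\theta$, $v_i=nw_i$, $m=n-k$ and $\langle z\rangle=1+|z|$.

**Step 1: standardisation.** The least-squares estimate $\hat\theta$ is consistent, and $\lambda=0$ there. Put
$$M=\sum_i\widetilde x_i\widetilde x_i^\top,\qquad\Omega=\sum_ir_i(\hat\theta)^2\,\widetilde x_i\widetilde x_i^\top,\qquad N=\operatorname{diag}(\sqrt n\,I,\sqrt k).$$
By the strong law, $N^{-1}MN^{-1}\to M_0=\operatorname{diag}(\mathbb Exx^\top,1)$ and $N^{-1}\Omega N^{-1}\to\sigma^2M_0$. At $\hat\theta$, the function $-\sum_i\log v_i$ has gradient zero and Hessian $M\Omega^{-1}M$.

Let $\ell_i$ be the second-order Taylor polynomial of $\log v_i$ at $\hat\theta$. Completing the square in $\log\pi_0+\sum_i\ell_i$ defines an affine coordinate
$$z=(\sigma^{-1}M_0^{1/2}+o(1))\,N(\theta-\hat\theta)+o(1).$$
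In particular, $|\phi-\hat\phi|\le C\langle z\rangle/\sqrt n$ and $|\theta-\hat\theta|\le C\langle z\rangle/\sqrt k$.

**Step 2: a fixed neighbourhood.** With $\lambda=(\lambda_1,\lambda_2)$ and $s=k/m$, equation (1) is
$$\frac1m\sum_{i>k}v_ir_ix_i+\frac sk\sum_{i\le k}v_ir_ix_i=0,\qquad\frac1k\sum_{i\le k}v_ir_i=0,\qquad v_i=\frac1{1+r_i\widetilde x_i^\top\lambda}. \tag{18}$$
Regard $s$ as a free parameter. At $(\lambda,\theta,s)=(0,\hat\theta,k/m)$, the Jacobian in $\lambda$ converges to an invertible block-triangular matrix. Derivatives of each fixed order are uniformly bounded nearby.

The implicit function theorem gives a solution on $|\theta-\hat\theta|\le c$, $|s|\le c$, with $1/2\le v_i\le2$ and uniformly bounded derivatives up to order four. This neighbourhood of $\hat\theta$ lies in $S$, so $r\ge c\sqrt k$ and (I) holds. It also follows that
$$\|\nabla_z^2\ell_i\|\le C/k,\qquad|\ell_i(z)|\le C(1+|z|^2/k)\quad\text{for all }z .$$

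At $s=0$, the multiplier $\lambda_1$ is a function $\lambda^0(\phi)$ of $\phi$ alone. For $i>k$, we can therefore write
$$\log v_i=F_i(\phi)+sG_i(\theta),\qquad F_i=-\log(1+r_ix_i^\top\lambda^0),$$
where $F_i$ and $G_i$ are uniformly bounded in $C^3$. Taylor's theorem gives, on $|\theta-\hat\theta|\le c$,
$$\sum_i|v_ie^{-\ell_i}-1|\le C\big(n|\phi-\hat\phi|^3+k|\theta-\hat\theta|^3\big)\le Ck^{-1/2}\langle z\rangle^3. \tag{19}$$

**Step 3: the rest of the support.** Suppose that $\theta\in S$, $|\theta-\hat\theta|>c$ and $|z|\le\log n$. Then $k\le C\langle z\rangle^2$ and $\phi-\hat\phi=o(1)$. Also $|r_i|\le C\langle z\rangle$ for $i\le k$. We first bound $W=\sum_{i\le k}v_i$.

By (1), $v$ maximises $\sum_i(\log v_i-v_i+1)$ over positive vectors with $\sum_iv_ih_i=0$. Define a competitor by
$$v_i'=v_i/W\quad(i\le k),\qquad v_i'=1-r_ix_i^\top a\quad(i>k),$$
where $a$ is chosen so that $\sum_iv_i'r_ix_i=0$. The last coordinate of the constraint still holds. The normal equations give $\sum_{i>k}r_ix_i=O(k+\sqrt n\langle z\rangle)$, while $\sum_{i>k}r_i^2x_ix_i^\top\succeq cnI$. Thus $|a|\le C\langle z\rangle/\sqrt n$, and $v'$ is positive.

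The terms with $i>k$ contribute at least $-C\langle z\rangle^2$ to the objective at $v'$, and at most zero at $v$. Comparing the two values gives
$$W\le k\log W+C\langle z\rangle^2 .$$
Since $k\log W\le k\sqrt W\le(W+k^2)/2$, we obtain $W\le C\langle z\rangle^4$.

The first equation of (18) now reads
$$\frac1m\sum_{i>k}\frac{r_ix_i}{1+r_ix_i^\top\lambda_1}=O(\langle z\rangle^5/n).$$
The left side is the gradient of a strictly concave function of $\lambda_1$, so it is injective. Its inverse is uniformly Lipschitz on a fixed neighbourhood of zero. Hence $|\lambda_1-\lambda^0(\phi)|\le C\langle z\rangle^5/n$. For $i>k$, we also have
$$|F_i-\ell_i|\le C|\phi-\hat\phi|^3+Cs(1+|\theta-\hat\theta|^2)\le C\langle z\rangle^3/n .$$
These sites therefore contribute at most $C\langle z\rangle^5$ to the sum in (II). The other $k$ sites contribute at most $k+CWe^{C|z|^2/k}$. Together with (19), this shows that
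$$\sum_i|v_ie^{-\ell_i}-1|\le Ck^{-1/2}\langle z\rangle^6e^{C|z|^2/k}\qquad\text{on }S\cap\{|z|\le\log n\}.$$
For $|z|>\log n$, the identity $\sum_iv_i=n$ bounds the same sum by $Cne^{C|z|^2/k}$. Thus (II) holds eventually with $\epsilon=\max\{k^{-1/9},6/\log n\}$.

**Step 4: normality of the posterior.** Put $\xi=\theta-\hat\theta$, so that $\sum_ih_i=-M\xi$. On $S$,
$$-\sum_i\log v_i=\max_\lambda\sum_i\log(1+\lambda^\top h_i).$$
Take $\lambda=-c\,\xi/(1+|\xi|^2)$ with $c$ small. Use $|r_i|\le C(1+|\xi|)$, and $\log(1+t)\ge t-t^2$ for $|t|\le1/2$. This gives
$$\prod_iv_i\le\exp\Big(-\frac{c|N\xi|^2}{1+|\xi|^2}\Big)\le C\,\frac{(1+|\xi|^2)^p}{(1+|N\xi|^2)^p}.$$
The Gaussian prior absorbs the numerator, so $\pi_0\prod_iv_i\le C\langle z\rangle^{-2p}$. By (I) and (II), the same function converges pointwise in $z$ to $\pi_0(\theta^\star)e^{-|z|^2/2}$. Dominated convergence proves (III).

**Step 5: the limiting support.** For $\phi$ near $\hat\phi$, Step 2 with $s=0$ shows that zero is interior to the convex hull of $\{r_ix_i:i>k\}$. Any $\lambda$ with $\lambda^\top h_i\ge0$ for all $i$ must then have $\lambda_1=0$. Consequently, $\theta\in S$ exactly when the residuals $r_1,\dots,r_k$ take both signs.

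The minimum and maximum of $\zeta_1,\dots,\zeta_k$ converge to $-a_-$ and $a_+$. If $\kappa<\infty$, it follows that $S/R$ converges to a slab perpendicular to the last coordinate, whose nearer face is at distance $\sqrt\kappa$. If $\kappa=\infty$, then $r/R\to\infty$ and the limit is $\mathbb R^p$.

The constraint in (5) is therefore $\Sigma_{pp}\le\kappa$. By Hadamard's determinant inequality the solution is diagonal, and it equals $\operatorname{diag}(1,\dots,1,\min\{1,\kappa\})$. Theorem 3 completes the proof. ∎
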